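# On plant-independent weights in networked estimation: How many agents must receive each measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single time-scale estimation of a structured linear system by $N$ agents on a strongly connected network. The agents average their estimates with scalar weights. Known results give good weights for almost every plant, or for one plant specified beforehand. We ask when one weight matrix works for *every* plant in a family, in the sense that the networked system is reconstructible whenever the centralized one is.

We give an exact answer for every system structure, allowing the free entries to vary in time and to vanish. Suppose the plant depends on $d$ constant parameters and switches arbitrarily among countably many models. Almost all weights work for each such family if and only if each measurement $j$ is received by at least $\min\{d+1,\nu_j,N\}$ agents. Here $\nu_j$ counts states on disjoint cycles upstream of the sensor. For the family of all time-varying plants the threshold is $\min\{\nu_j,N\}$, and below it no nonsingular weight matrix works. We also find the minimal number of links when each agent owns one sensor. For time-invariant detectable plants, we show that local dynamic gains stabilize the error with the same fixed weights.

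## I. Introduction

In networked estimation, a group of agents tracks the state of a dynamical system, although each agent measures only part of it and talks only to its neighbors. With one exchange per time-step, an agent can benefit from another agent's sensor in two ways. It can receive the measurement itself (*output fusion*), or it can average its neighbors' estimates (*state fusion*). With a weight matrix $W$ and a system matrix $A$, the error is governed by a pair $(W\otimes A,D_C)$, where $D_C$ records which agents receive which measurements [1], [2].

Doostmohammadian and Khan [1] studied the generic observability of this pair. In their design, the measurements that compensate for a structural rank deficiency of $A$ (Type-$\alpha$) go to all agents. The other crucial measurements (Type-$\beta$) may stay with one agent, because state fusion does the rest. They motivate the generic approach by systems whose entries depend on an operating point.

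However, a generic statement does not cover every operating point. Take two agents, weights with eigenvalues $1$ and $\mu\notin\{0,1\}$, and the plant
$$
A(\theta)=\begin{bmatrix}2&0\\1&\theta\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},
$$
whose measurement stays with one agent. The plant is observable for every $\theta$. At $\theta=2/\mu$, the eigenvalue $2$ of $W\otimes A$ has two independent eigenvectors, so some combination of them produces no innovation. No gain can stabilize it. Perturbing the weights only moves the bad value of $\theta$.

This leads to our question: *how widely must each measurement be shared so that weights chosen once work at every operating point?* We answer it for strongly connected networks and for reconstructibility, which is the same as observability when the system matrices and the weight matrix are invertible. For families with $d$ constant parameters, whose free entries may vanish and whose models may switch, measurement $j$ needs
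$$
\min\{d+1,\ \nu_j,\ N\}
$$
recipients (Theorem 4). With this many, almost all weights work for the whole family. With fewer, some family defeats an open set of weights. The identity of the recipients does not matter. If every state has a self-loop, then $\nu_j$ is the number of states with a path to sensor $j$.

The closest earlier result is due to Park and Martins [3]. For a given time-invariant plant, they choose weights that avoid coincidences among products of eigenvalues, and they then construct local dynamic gains. Their weights depend on the plant. Later work on Kronecker product networks treats generic matrices [4] or given numerical matrices [5]. The observers in [6], [7] need no measurement sharing, but they use coupling matrices designed for the plant. In contrast, our weights are fixed for a whole family, the plants may be time-varying, and the condition is exact. Even the case $d=0$ covers all switching signals among countably many models with one weight matrix and one recipient per measurement.

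The proofs use several existing ideas. Generic graph eigenvectors are known to have no zero entries [3], [8], and Emmrich [9] derived the nonvanishing of eigenvector minors from a large Galois group. We need all minors to be nonzero on an arbitrary strongly connected digraph *with a prescribed spectrum*, and we obtain this by a monodromy argument. That lets us apply the Cauchy–Binet analysis of rank condensers [10]–[12] to consensus matrices. Lemma 1 is related to Poljak's work on the rank of powers of a structured matrix [13].

Section II sets the notation and Section III formulates the problem. Section IV states the assumptions and introduces $\nu_j$. Section V proves the main results. Section VI treats local gains, Section VII revisits the example of [1], and Section VIII concludes.

## II. Background and preliminaries

### A. System model and graph notation

We consider
$$
x_{k+1}=A_kx_k,\qquad y_{j,k}=C_{j,k}x_k,\quad j=1,\dots,p, \tag{1}
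$$
where $x_k\in\mathbb R^n$ and $C_{j,k}$ is row $j$ of $C_k$. Noise is omitted because it does not affect the properties studied here. We write $\Phi_k=A_{k-1}\cdots A_0$.

The *system digraph* $G_A$ has a vertex for each state and each output. An edge $l\to l'$ permits a nonzero entry $(l',l)$ in $A_k$, and an edge $l\to y_j$ permits a nonzero entry $(j,l)$ in $C_k$. A *plant* is a real sequence $(A_k,C_k)_{k\ge0}$ whose other entries are zero.

The *period* $q$ of a strongly connected component (SCC) that contains a cycle is the greatest common divisor of its cycle lengths. Such an SCC splits into $q$ *cyclic classes*, which its walks visit in rotation. Any two states in one class are joined by walks of every sufficiently large length divisible by $q$.

For a matrix $M$, the submatrix with rows $S$ and columns $I$ is $M[S,I]$. The matrix $E_S$ selects the coordinates in $S$.

### B. Observability and reconstructibility

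A trajectory of a linear system, starting at any time, is *silent* if its output is zero from that time on. The system is *observable* if every silent trajectory is zero. It is *reconstructible* if every silent trajectory is eventually zero. The two notions agree when all transition matrices are invertible.

### C. Communication network

The digraph $G_W$ has $N\ge2$ agents. The set $\mathcal D_i$ consists of agent $i$ and the agents with a link to it. Let $\mathcal W$ be the set of row-stochastic matrices with $w_{ii'}>0$ exactly when $i'\in\mathcal D_i$. It is open in its affine hull, and "almost every $W$" refers to Lebesgue measure there. Let $\mathcal W_+$ be the open subset of matrices with $N$ distinct positive eigenvalues.

## III. Problem formulation

Let $S_j$ be the nonempty set of agents that receive $y_j$, including its owner, and put $s_j=|S_j|$. The estimator of [1] is
$$
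\hat x^i_{k+1|k}=\sum_{i'\in\mathcal D_i}w_{ii'}A_k\hat x^{i'}_{k|k},
$$
$$
\hat x^i_{k|k}=\hat x^i_{k|k-1}+K^i_k\sum_{j:\,i\in S_j}C_{j,k}^\top\big(y_{j,k}-C_{j,k}\hat x^i_{k|k-1}\big). \tag{2}
$$
Let row $i$ of $X_k\in\mathbb R^{N\times n}$ be the prediction error of agent $i$. The pair $(W\otimes A_k,D_{C,k})$ then corresponds to the *networked system*
$$
X_{k+1}=WX_kA_k^\top,\qquad\text{with outputs } E_{S_j}X_kC_{j,k}^\top. \tag{3}
$$
A silent trajectory of (3) produces no innovations, so it is an error trajectory of (2) for every choice of gains.

**Definition 1 (Family).** For $d<\infty$, a *$d$-parameter family* is specified by a set $\Theta\subseteq\mathbb R^d$ and countably many locally Lipschitz maps $\theta\mapsto(A^\sigma(\theta),C^\sigma(\theta))$ with structure $G_A$. It is any set of plants of the form
$$
(A_k,C_k)=\big(A^{\sigma_k}(\theta),C^{\sigma_k}(\theta)\big),
$$
where $\theta\in\Theta$ is constant and $(\sigma_k)$ is any switching sequence. For $d=\infty$, a family is any set of plants with structure $G_A$.

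This includes frozen operating points and switched systems. Taking $\sigma_k=k$, it also includes linearizations of a smooth system along trajectories whose initial states depend smoothly on $d$ parameters.

**Definition 2.** A matrix $W$ *serves* a family if (3) is reconstructible for every reconstructible plant in the family.

The restriction to reconstructible plants is unavoidable, since a silent trajectory $x_k$ of (1) gives the silent trajectory $\mathbf 1x_k^\top$ of (3). The problem is to find all choices of the sets $S_j$ for which each $d$-parameter family is served by almost every $W$.

## IV. Approach

### A. Assumptions

The following hold throughout.

1. The network $G_W$ is static and strongly connected, and the sets $S_j$ are fixed.
2. The entries permitted by $G_A$ may take any real values, including zero.
3. The agents know the current plant matrices, but $W$ is the same for all plants in the family.

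We make no assumption on the structural rank.

### B. Output classification

Let $P^j_t$ be the set of states from which a walk of exactly $t$ edges leads to a state with an edge to $y_j$. Let $n_j$ be the number of states with a path to $y_j$.

**Definition 3 (Cycle number).** The *cycle number* of output $j$ is
$$
\nu_j=\max_{Z,\ t\ge0}|Z\cap P^j_t|,
$$
where $Z$ ranges over the vertex sets of disjoint unions of cycles in $G_A$.

We have $\nu_j\le n_j$, with equality if every state has a self-loop. The next two lemmas show that $\nu_j$ is the number of values that a plant can store indefinitely and combine in one reading of $y_j$.

**Lemma 1.** *For any plant, the rows $C_{j,k}\Phi_k$ with $k\ge2^n$ lie in a finite union of subspaces of dimension at most $\nu_j$.*

*Proof.* Put $\kappa=2^n$ and $t=k-\kappa$. The row $C_{j,k}A_{k-1}\cdots A_\kappa$ is supported on $P^j_t$. Hence $C_{j,k}\Phi_k$ lies in the span of the rows of $\Phi_\kappa$ indexed by $P^j_t$. There are finitely many such spans. Let one of them have dimension $r\ge1$.

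By the Cauchy–Binet formula, there are $r$-element sets $I_0,\dots,I_\kappa$ with $I_\kappa\subseteq P^j_t$ and $\det A_\tau[I_{\tau+1},I_\tau]\ne0$ for all $\tau<\kappa$. So edges of $G_A$ match each $I_\tau$ bijectively to $I_{\tau+1}$, and $I_\tau\subseteq P^j_{t+\kappa-\tau}$. Two of these sets coincide. Repeating the matchings between them gives $r$ periodic walks. They occupy distinct states at each time, and they start in a common set $P^j_{t'}$. Each walk stays in one SCC.

Consider an SCC $K$ of period $q$, and a cyclic class $K_0$ that contains $a\ge1$ of the starting states. These $a$ walks always lie in a common class, so together they visit each state at most once every $q$ steps. Their total long-run edge frequencies, multiplied by $q$, form a circulation on $K$. Its total flow is $aq$, and at most one unit passes through each state. By the integrality theorem for flows, some disjoint union of cycles covers at least $aq$ states of $K$.

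Let $Z$ be the vertex set of a largest disjoint union of cycles in $G_A$. It is largest within each SCC, and cycles meet all cyclic classes equally often. Thus $|Z\cap K_0|\ge a$. If $t''$ is a large common multiple of the periods, then $K_0\subseteq P^j_{t'+t''}$ for every such class. Summing over the classes gives $r\le|Z\cap P^j_{t'+t''}|\le\nu_j$. ∎

**Lemma 2.** *Let $1\le r\le\nu_j$. There are a set $R$ of $r$ states and integers $0<\tau<H$ with the following property. For every diagonal $r\times r$ matrix $\Lambda$ and every row $c\in\mathbb R^r$ without zero entries, there is a block $(A_k,C_k)_{0\le k<H}$ with structure $G_A$ such that*
$$
x_H[R]=\Lambda x_0[R],\qquad x_H[R^c]=0,\qquad y_{j,\tau}=c\,x_0[R], \tag{4}
$$
*and all other outputs in the block are zero. For fixed $c$, the block is affine in $\Lambda$.*

*Proof.* Choose $Z$, $t$ and $R\subseteq Z\cap P^j_t$. Let $\pi$ be the permutation of $Z$ along its cycles, and let $q$ be its order. Let $\Pi$ have weight one on the edges of these cycles and zero elsewhere. Call a step with $(A_k,C_k)=(\Pi,0)$ *idle*. For $a\in Z$, call $\xi_a=x_k[\pi^k(a)]$ the content of *register* $a$. Idle steps preserve the registers and erase the states outside $Z$. The block begins with $q$ idle steps.

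An *excursion* is a walk $l_0,\dots,l_\ell$ that meets $Z$ exactly at its two ends. Started at time $k$, it leads from register $b=\pi^{-k}(l_0)$ to register $a=\pi^{-k-\ell}(l_\ell)$. Suppose $a\ne b$. Add its successive edges to $\ell$ successive idle steps, with weight $\alpha$ on the first edge and weight one on the others. This performs
$$
\xi_a\leftarrow\xi_a+\alpha\xi_b
$$
and leaves the state supported on $Z$. The same operation is available at every time congruent to $k$ modulo $q$.

For each $l\in R$, fix a walk of length $t$ that starts from $l$ at time zero and ends at a state with an edge to $y_j$. Cut it at its visits to $Z$. This gives a chain of excursions from register $l$ to some register $a(l)$, followed by a possibly empty tail that does not return to $Z$. The block continues in three stages, with idle steps inserted to obtain the right times modulo $q$.

*First,* perform in order all these excursions that join different registers, with $\alpha=1$. This replaces $\xi$ by $Q\xi$, where $Q$ is nonnegative and $Q_{a(l),l}>0$ for $l\in R$.

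*Second,* start at a multiple of $q$ and run $t$ steps. At each step, add to $\Pi$, with weight one, the tail edges that the walks use at that step. Then take one step with $A_k=\Pi$ and with weight one on the edges from the ends of the walks to $y_j$. Call its time $\tau$. Tail edges end outside $Z$, so the registers do not change. The output is $gQ\xi$ for a nonnegative row $g$ with $g_{a(l)}>0$. Therefore $(gQ)_l>0$ for all $l\in R$.

*Third,* undo the first stage by performing its operations in reverse order with $\alpha=-1$. Then idle until a multiple $H$ of $q$.

Finally, multiply $A_0$ on the right by the diagonal matrix with entries $c_l/(gQ)_l$ on $R$ and zero elsewhere. Multiply $A_{H-1}$ on the left by the diagonal matrix with entries $\Lambda_{ll}(gQ)_l/c_l$ on $R$ and zero elsewhere. These scalings preserve the structure and give (4). ∎

## V. Recovering reconstructibility

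We first establish the properties of generic weights that we need. We then prove two sufficient conditions and a converse, and combine them.

### A. Results on weight genericity

Let $\mathcal M$ be the space of complex $N\times N$ matrices with $m_{ii'}=0$ for $i'\notin\mathcal D_i$. Call a matrix *nondegenerate* if it has distinct nonzero eigenvalues $\mu_1,\dots,\mu_N$ and every minor of its eigenvector matrix $U$ is nonzero. When the eigenvalues are distinct and $|S|=|I|$,
$$
\det U[S,I]\ne0\iff\operatorname{rank}\Big(E_S\prod_{m\notin I}(M-\mu_m\mathrm{Id})\Big)=|I|, \tag{5}
$$
because the range of the product is spanned by the eigenvectors indexed by $I$.

**Lemma 3.** *Let $\gamma=5^{-N}$. Then $\mathcal M$ contains a nondegenerate matrix $M_*$ with eigenvalues $1,\gamma,\dots,\gamma^{N-1}$.*

*Proof.* Take any $\ell\ge2$ of these numbers, $\lambda_1>\dots>\lambda_\ell$, and put $f(z)=\prod_a(z-\lambda_a)$. The polynomial $f$ has one simple critical point in each gap $(\lambda_{a+1},\lambda_a)$. Put $b_a=\lambda_1\cdots\lambda_a\lambda_a^{\ell-a}$. On this gap $|f|\le b_a$, and $|f(\lambda_a/2)|\ge4^{-\ell}b_a$. Since $b_{a+1}\le\gamma b_a$, the critical values are distinct.

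It follows that the monodromy group of the roots of $f(z)+c$, as $c$ varies, is generated by transpositions. It is also transitive, so it is the full symmetric group. Hence the smooth curve
$$
\mathcal C_f=\Big\{(\delta_1,\dots,\delta_\ell,c):\ \prod_a(z-\delta_a)=f(z)+c,\ \ \delta_a\text{ distinct}\Big\}
$$
is connected, and therefore irreducible.

Let $\mathcal V\subset\mathcal M$ be the variety of matrices with the required characteristic polynomial. It contains $N!$ diagonal matrices. At each of them, the Jacobian of the characteristic coefficients with respect to the diagonal entries is nonsingular, as its determinant is a Vandermonde product up to sign. Thus each is a smooth point of $\mathcal V$ and lies on exactly one irreducible component.

Fix a diagonal $D\in\mathcal V$ and a cycle $\Gamma$ of length $\ell\ge2$ in $G_W$. Form $f$ from the entries of $D$ on $\Gamma$. Given $(\delta,c)\in\mathcal C_f$ and $t\ne0$, replace these entries by $\delta$. Put the weight $t$ on $\ell-1$ edges of $\Gamma$ and the weight $c/t^{\ell-1}$ on the remaining edge. The block on $\Gamma$ has characteristic polynomial $\prod_a(z-\delta_a)-c=f(z)$, so the new matrix lies in $\mathcal V$.

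The Zariski closure of the set of these matrices is irreducible. Setting $c=0$ and letting $t\to0$ shows that it contains every matrix obtained by permuting the entries of $D$ on $\Gamma$. Every link lies on a cycle, and the transpositions along links generate all permutations of the agents. Consequently, all $N!$ diagonal matrices lie on one component $\mathcal V_0$.

Each condition (5) is Zariski open on $\mathcal V_0$. It holds at any diagonal matrix that places the eigenvalues indexed by $I$ in the positions $S$. Finitely many nonempty open subsets of an irreducible variety have a common point. ∎

**Lemma 4.** *Almost every $W\in\mathcal W$ is nondegenerate and has the following property. If $|S|\ge r$ and $\mathcal L\subseteq\mathbb C^N$ is a subspace of dimension at most $r$, then $E_SW^k$ is injective on $\mathcal L$ for all but at most $r(N-r)$ integers $k\ge0$.*

*Proof.* We may assume $|S|=\dim\mathcal L=r\ge1$. We first check the property for $M_*$, following the rank condenser argument of [11]. Let $U$ be its eigenvector matrix, and write $\mathcal L$ as the range of $UY$ with $Y\in\mathbb C^{N\times r}$. Then
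$$
\det(E_SM_*^kUY)=\sum_{|I|=r}\det U[S,I]\,\det(E_IY)\,(\gamma^k)^{e(I)},\qquad e(I)=\sum_{m\in I}(m-1).
$$
The sets $I$ with $\det(E_IY)\ne0$ are the bases of a matroid. Its elements have distinct weights $m-1$, so exactly one basis minimizes $e(I)$. The sum is therefore a nonzero polynomial in $\gamma^k$. Its exponents lie in an interval of length $r(N-r)$, so it has at most $r(N-r)$ nonzero roots.

Now fix $S$ and a set of $r(N-r)+1$ times. Consider the matrices $M\in\mathcal M$ for which injectivity fails at all these times on some common $\mathcal L$. They form a Zariski closed set, because the Grassmannian is projective. The degenerate matrices also form a closed set. Indeed, by (5), degeneracy is a closed condition on a matrix together with an ordering of its eigenvalues, and forgetting the ordering is a finite map.

We have obtained countably many closed sets, none of which contains $M_*$. Each is invariant under $M\mapsto t\Delta M\Delta^{-1}$, for $t>0$ and positive diagonal $\Delta$. By the Perron–Frobenius theorem, these maps carry $\mathcal W$ onto the matrices in $\mathcal M$ whose permitted entries are all positive. Those matrices are Zariski dense in $\mathcal M$. So none of the closed sets contains $\mathcal W$, and each meets $\mathcal W$ in a null set. ∎

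**Lemma 5.** *(i) Any numbers $1>\mu_2>\dots>\mu_N>0$ are the eigenvalues of some $W\in\mathcal W_+$.*

*(ii) For a $d$-parameter family with $d<\infty$, let $F_\theta$ be the field generated over $\mathbb Q$ by the entries of all $A^\sigma(\theta)$ and $C^\sigma(\theta)$. For almost every $W$, and then for every $\theta\in\Theta$, the eigenvalues of $W$ have transcendence degree at least $N-1-d$ over $F_\theta$.*

*Proof.* (i) Start from $\operatorname{diag}(1,\mu_2,\dots,\mu_N)$ and put small positive weights on all links. By the nonsingular Jacobian noted above, a small change of the diagonal restores the spectrum. The resulting matrix has Perron root one, so it is diagonally similar to a member of $\mathcal W$.

(ii) Let $\chi(W)\in\mathbb R^{N-1}$ list the non-leading coefficients of $\det(z\,\mathrm{Id}-W)/(z-1)$. These have the same transcendence degree as the eigenvalues. By (i) and Sard's theorem, the polynomial map $\chi$ is a submersion somewhere, hence almost everywhere. Preimages of null sets under $\chi$ are therefore null.

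Suppose the transcendence degree is $e<N-1-d$ for some $\theta$. Choose $e$ coordinates $\chi'$ of $\chi$ as a transcendence basis. Each other coordinate is a simple root of a polynomial whose coefficients are integer polynomials in $\chi'$ and finitely many entries of the $A^\sigma(\theta)$ and $C^\sigma(\theta)$. There are countably many such systems of polynomials, and simple roots depend locally analytically on the coefficients. Hence all these vectors $\chi$ lie in countably many Lipschitz images of subsets of spaces $\mathbb R^{d+e}$. Since $d+e<N-1$, they form a null set. ∎

### B. State fusion

In the next two theorems we shift time so that a given silent trajectory of (3) starts at zero. Then $X_k=W^kX_0\Phi_k^\top$. With $c_k=(C_{j,k}\Phi_k)^\top$, silence gives
$$
E_{S_j}W^kX_0c_k=0,\qquad k\ge0. \tag{6}
$$
The aim is to deduce that
$$
X_kC_{j,k}^\top=0\quad\text{for all sufficiently large }k. \tag{7}
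$$
In words, the trajectory would eventually be silent even if every agent received $y_j$. The first theorem shows that state fusion achieves this with $d+1$ recipients, whatever the order of the plant.

**Theorem 1.** *Fix a $d$-parameter family with $d<\infty$. For almost every $W$, property (7) holds for every plant in the family, every silent trajectory of (3), and every output with $s_j\ge d+1$.*

*Proof.* Take $W=U\operatorname{diag}(\mu_m)U^{-1}$ as in Lemmas 4 and 5(ii). Put $S=S_j$, $s=s_j$ and $F=F_\theta$. Then $c_k\in F^n$ for every switching sequence.

At least $N-s$ eigenvalues are algebraically independent over $F$. Choose $N-s$ of them and complete them to a transcendence basis of $\mathbb C$ over $F$. Take the monomial valuation that is trivial on $F$, gives the chosen eigenvalues the values $1,\dots,N-s$, and gives the other basis elements the value zero. Valuations extend to algebraic extensions, so we obtain a valuation $v:\mathbb C\setminus\{0\}\to\mathbb Q$. The eigenvalue $1$ has value zero. Thus the numbers $v(\mu_m)$ take at least $N-s+1$ distinct values, and no value occurs more than $s$ times. Let $\delta>0$ be a lower bound on the gaps between these values.

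The coordinates of the vectors $U^{-1}X_0c_k$ lie in one finite-dimensional $F$-vector space. Elements with distinct valuations are linearly independent over $F$. So there is a constant $b$ with $|v|\le b$ on all nonzero coordinates, for all $k$. Enlarge $b$ so that it also bounds $|v|$ on the nonzero entries of the matrices $U[S,I]^{-1}U[S,I^c]$ with $|I|=s$.

Suppose $z=U^{-1}W^kX_0c_k$ is nonzero. Choose $m$ in its support with $v(\mu_m)$ least. Choose an $s$-element set $I$ containing all indices whose eigenvalue has this valuation. By (6),
$$
z_I=-U[S,I]^{-1}U[S,I^c]\,z_{I^c}.
$$
Therefore $v(z_m)\ge v(z_{m'})-b$ for some $m'\notin I$ in the support of $z$. Since $v(\mu_{m'})\ge v(\mu_m)+\delta$, we get
$$
kv(\mu_m)+b\ \ge\ k\big(v(\mu_m)+\delta\big)-2b.
$$
Hence $k\le3b/\delta$. For all larger $k$ we have $z=0$, which is (7). ∎

### C. Output fusion

Once a measurement has $\nu_j$ recipients, the number of parameters no longer matters.

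**Theorem 2.** *For almost every $W$, the following hold for all plants with structure $G_A$.*

*(i) Property (7) holds for every silent trajectory of (3) and every output with $s_j\ge\min\{\nu_j,N\}$.*

*(ii) Suppose $s_j\ge r_j:=\min\{n_j,N\}$ for all $j$. Suppose also that zero output of (1) during any $L$ consecutive steps forces the next state to be zero. Then (3) has the same property with*
$$
L\Big(1+\sum_jr_j(N-r_j)\Big)
$$
*steps in place of $L$.*

*Proof.* Take $W$ as in Lemma 4.

(i) The case $s_j=N$ is immediate. Otherwise $s_j\ge\nu_j$. By Lemma 1, the vectors $X_0c_k$ eventually lie in finitely many subspaces of dimension at most $\nu_j$. For large $k$, the map $E_{S_j}W^k$ is injective on each of them. Now (6) gives $X_0c_k=0$.

(ii) Shift the start of the interval to zero, so that (6) holds on the interval. The vector $X_0c_k$ lies in the span of the columns of $X_0$ indexed by states with a path to $y_j$. This span has dimension at most $r_j$. By Lemma 4, $X_0c_k$ is nonzero at no more than $r_j(N-r_j)$ times in the interval. Split the interval into blocks of length $L$. One block contains no such time for any $j$. On that block, every row of $X_0\Phi_k^\top$ is a trajectory of (1) with zero output. All rows are therefore zero after the block, and so is $X_k$. ∎

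The next theorem shows that neither sufficient condition can be lowered.

**Theorem 3.** *Suppose $s=s_j<\min\{\nu_j,N\}$ for some $j$.*

*(i) There is an $s$-parameter family of reconstructible periodic plants such that, for every $W\in\mathcal W_+$, some member gives an exponentially growing silent trajectory of (3).*

*(ii) If every state has a self-loop and a path to an output, the plants in (i) can be taken time-invariant, invertible and observable.*

*(iii) For every nonsingular $W$, there is a reconstructible plant for which (3) is not reconstructible.*

*Proof.* Put $r=s+1$ and $S=S_j$. For $W\in\mathcal W_+$, order the eigenvalues as $1=\mu_1>\dots>\mu_N$, with real eigenvectors $u_m$.

(i) Repeat the block of Lemma 2 with
$$
c=(1,\dots,1),\qquad\Lambda=2\operatorname{diag}(1,\theta_1,\dots,\theta_s),\qquad1<\theta_1<\dots<\theta_s.
$$
The pair $(\Lambda,c)$ is observable, so the plant is reconstructible by (4).

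Given $W$, set $\theta_m=\mu_{m+1}^{-H}$. Since $r>s$, some nonzero vector $\sum_{m\le r}\alpha_mu_m$ lies in the kernel of $E_SW^\tau$. Let $X_0$ have the columns $\alpha_mu_m$ on $R$ and zero columns elsewhere. By (4), all outputs of (3) vanish during the first block, and $X_H=2X_0$. The trajectory is silent and doubles in every period.

(ii) Choose a spanning forest directed toward the outputs, in which every state with a path to $y_j$ is routed to $y_j$. Give its edges weight one and all other edges, except self-loops, weight zero. Put $2,2\theta_1,\dots,2\theta_s$ on the self-loops of $r$ states routed to $y_j$, with $\theta$ as in (i). Put fixed distinct numbers from $(0,1)$ on the other self-loops.

The matrix $A$ is triangular up to a permutation and has distinct nonzero eigenvalues. The eigenvector belonging to a state is nonzero exactly along that state's forest path. It is therefore seen by exactly one output, and the plant is observable. Let $v_1,\dots,v_r$ be the eigenvectors of the $r$ chosen states, scaled so that $C_jv_m=1$.

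Given $W$, set $\theta_m=1/\mu_{m+1}$ and choose $\alpha\ne0$ with $E_S\sum_{m\le r}\alpha_mu_m=0$. Then $X_0=\sum_{m\le r}\alpha_mu_mv_m^\top$ is nonzero, has zero output, and satisfies $WX_0A^\top=2X_0$.

(iii) Take $H$ and $\tau$ from Lemma 2. By zeroing columns of $A_0$, the same values work for every nonempty subset of $R$. Fix an $r$-dimensional subspace of $\mathbb R^N$. For each $a\ge0$, choose a nonzero $z_a$ in it with $E_SW^{aH+\tau}z_a=0$.

The spans of the tails of $(z_a)$ decrease, so they equal one nonzero subspace from some index $a_0$ on. Choose a basis of this subspace, as the columns of a matrix $B$, such that $z_a=Bc_a^\top$ with no zero entry in $c_a$ for any $a\ge a_0$. Almost every basis has this property. Shrink $R$ to the number of columns of $B$.

For $a\ge a_0$, let block $a$ of the plant use $\Lambda=\mathrm{Id}$ and the row $c_a$. The earlier blocks are arbitrary. Every tail of $(c_a)$ spans $\mathbb R^{|R|}$, so the plant is reconstructible. Start (3) at time $a_0H$ with the columns $W^{a_0H}B$ on $R$ and zero columns elsewhere. At time $aH$ these columns are $W^{aH}B\ne0$. The only possible output in block $a$ is $E_SW^{aH+\tau}z_a=0$. ∎

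### D. Main result

**Theorem 4.** *Under the assumptions of Section IV-A, let $G_A$ be any system digraph and let $d\in\{0,1,\dots,\infty\}$. The following are equivalent.*

*(a) Every output satisfies*
$$
s_j\ \ge\ \min\{d+1,\ \nu_j,\ N\}. \tag{8}
$$

*(b) Each $d$-parameter family with structure $G_A$ is served by almost every $W\in\mathcal W$.*

*For $d=\infty$, they are also equivalent to the existence of one nonsingular $W\in\mathcal W$ that serves the family of all plants.*

*Proof.* Assume (a), and take $W$ as in Theorem 2 and, if $d<\infty$, Theorem 1. A silent trajectory of (3) then satisfies (7) for every $j$. Since $W$ is nonsingular, each row of $W^{-k}X_k$ is a trajectory of (1) that is silent from some time on. If the plant is reconstructible, these rows are eventually zero. This proves (b).

If (a) fails, then $s_j\le d$ and $s_j<\min\{\nu_j,N\}$ for some $j$. Theorem 3(i) gives a $d$-parameter family that no member of $\mathcal W_+$ serves. This set is open, and it is nonempty by Lemma 5(i). So (b) fails. The last statement follows from Theorem 3(iii), since almost every $W$ is nonsingular. ∎

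**Corollary 1 (Minimal topology).** *Suppose each agent owns one output and sends it on all its outgoing links. The least number of links in a strongly connected network with property (b) is*
$$
\sum_{j=1}^N\max\big\{1,\ \min\{d,\ \nu_j-1,\ N-1\}\big\}.
$$

*Proof.* Here $s_j$ is one plus the out-degree of agent $j$. Condition (8) and strong connectivity give the lower bound. A directed ring, with arbitrary links added to reach these out-degrees, attains it. ∎

**Corollary 2 (Observability).** *For nonsingular $W$, system (3) is observable if and only if it is reconstructible and*
$$
\ker A_k\cap\bigcap_{j:\,i\in S_j}\ker C_{j,k}=\{0\}\quad\text{for all }i\text{ and }k. \tag{9}
$$

*Proof.* If $x\ne0$ lies in this intersection, the matrix whose only nonzero row is $x^\top$, in position $i$, starts a silent trajectory at time $k$. Conversely, the last nonzero state of an eventually zero silent trajectory satisfies $X_kA_k^\top=0$. Any nonzero row of it violates (9). ∎

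Condition (9) is the requirement behind the Type-$\alpha$ links of [1]. It concerns only errors that disappear in one step.

**Remark 1.** In Definition 1, it is essential that $\theta$ is constant. In Theorem 3(i), restrict $\theta$ to a compact box with nonempty interior. Spread the scaling $\Lambda$ over $s$ consecutive blocks, each depending on one $\theta_m$, and read the output only in the first. Every pair $(A_k,C_k)$ now lies on one fixed polygonal curve, and the same proof defeats a nonempty open set of weights. So a single scalar parameter that moves in time can already force $s_j\ge\min\{\nu_j,N\}$.

## VI. Design of local estimator gain

Reconstructibility of (3) does not by itself supply local gains. For time-invariant plants they exist if we allow them to be dynamic, as in [3], whose fixed-mode argument we follow. Replace the correction term in (2) by the output of a local linear time-invariant filter, driven only by the innovations of agent $i$.

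**Theorem 5.** *Fix a $d$-parameter family and assume (8). For almost every $W$, every time-invariant detectable plant in the family admits such local filters that make the error dynamics exponentially stable. The filters may depend on the plant, but $W$ does not.*

*Proof.* The error system has state matrix $\mathcal A=W\otimes A$. Channel $i$ has input matrix $\mathcal B_i=-\mathcal A(e_i\otimes\mathrm{Id})$, and an output matrix $\mathcal C_i$ that gives the innovations of agent $i$. By [14], [15], decentralized dynamic stabilization is possible if
$$
\operatorname{rank}\begin{bmatrix}\mathcal A-z\,\mathrm{Id}&\mathcal B_J\\ \mathcal C_{J^c}&0\end{bmatrix}\ge nN \tag{10}
$$
for all $|z|\ge1$ and all sets $J$ of channels. Take $W$ as in the proof of Theorem 4.

Let $J$ be empty. If (10) fails, there is a complex $X\ne0$ with $WXA^\top=zX$ and zero output. Applying (7) to the real and imaginary parts of $z^kX$ gives $XC^\top=0$. A nonzero row $m$ of $U^{-1}X$ is then the transpose of an unobservable eigenvector of $A$, with eigenvalue $z/\mu_m$. Since $|\mu_m|\le1$, this contradicts detectability.

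Now let $i\in J$. Write a left eigenvector of $\mathcal A$ as a matrix $Y\ne0$ with $W^\top YA=zY$. The rows $\eta_m$ of $U^\top Y$ satisfy $\eta_mA=(z/\mu_m)\eta_m$, so the nonzero ones are linearly independent. Row $i$ of $Y$ equals $\sum_m(U^{-1})_{mi}\eta_m$. By nondegeneracy, $U^{-1}$ has no zero entry, so this row is nonzero. The left eigenvector therefore does not annihilate $\mathcal B_i$. Hence the first block row of (10) already has rank $nN$. ∎

## VII. Illustrative example

The seven-state system in [1, Sec. VII] has the edges
$$
1\leftrightarrow2,\quad2\to3\to4,\quad4\leftrightarrow5,\quad4\leftrightarrow6,\quad5\to6,\quad7\to6,\quad7\to7.
$$
Agents $a$, $b$ and $c$ measure states $3$, $5$ and $7$. They are of Type-$\alpha$, Type-$\beta$ and Type-$\gamma$, respectively.

Disjoint cycles cover $Z=\{1,2,4,5,6,7\}$, and state $3$ lies on no cycle. For $t\ge1$, the set $P^a_t$ alternates between $\{2\}$ and $\{1\}$, while $P^c_t=\{7\}$. The component $\{4,5,6\}$ has period one, so $P^b_t$ contains all states for large $t$. Theorem 4 gives the following counts.

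| Sensor | Type in [1] | $\nu_j$ | Recipients required by (8) |
|---|---|---|---|
| $a$ | $\alpha$ | 1 | 1 |
| $b$ | $\beta$ | 6 | $\min\{d+1,6,N\}$ |
| $c$ | $\gamma$ | 1 | 1 |

With three agents, a directed ring suffices for $d\le1$. For $d\ge2$, agent $b$ must reach both other agents, and four links are needed. The roles of the two crucial sensors are thus reversed. Generic observability calls for broadcasting the Type-$\alpha$ measurement, whereas reconstructibility at every operating point calls for sharing the Type-$\beta$ measurement.

In the example of Section I, we have $d=1$ and $\nu=N=2$. Sending the measurement to the second agent removes the bad operating point.

## VIII. Conclusion

On a strongly connected network, generic scalar weights preserve reconstructibility throughout each $d$-parameter family exactly when every measurement has at least $\min\{d+1,\nu_j,N\}$ recipients. Each constant parameter costs one more recipient, until the cycle number of the sensor or the size of the network is reached.

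The results have three limits. They concern almost all weights, so they do not certify a particular rule such as Metropolis–Hastings. The lower bounds let free entries vanish, and for general structures they use time-varying plants with intermittent measurements. Plants whose free entries never vanish may need fewer recipients. Finally, we obtain local gains only for time-invariant plants, and those gains are dynamic.
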